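\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\W}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{The Trade-off between Masks and Noise in Phase Retrieval\\ from Coded Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

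\begin{abstract}
How accurately can a signal with $n$ entries be recovered from $L$ noisy coded diffraction patterns? We show that for every $L\ge 6$ the smallest possible noise amplification is $n^{\Theta(1/L)}$, up to a constant factor, and that PhaseLift attains this rate. The signal is arbitrary but fixed before the masks are drawn, and the noise is adversarial. Our masks are random phase plates combined with two-beam fringes, while the lower bound applies to all masks and all decoders. In particular, for any $\delta>0$, a number of masks independent of the dimension gives exact recovery with amplification $O(n^{\delta})$, and on the order of $\log n$ masks are necessary and sufficient for bounded amplification. Some structure in the masks is indispensable: with independent masks having i.i.d.~entries, of whatever distribution, PhaseLift needs order $\log n$ patterns even without noise.
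\end{abstract}

\section{Introduction}

\subsection{Phase retrieval with masks}

A far-field detector records the squared modulus of the Fourier transform of an object, and one such record does not in general determine the object. A standard remedy is to take several exposures through different masks. For a signal $\x\in\C^n$ and masks $d_1,\dots,d_L$, the data are
\begin{equation}\label{eq:model}
y_{\ell,k}=\Bigl|\sum_{t=0}^{n-1}x[t]\,\bar d_\ell[t]\,e^{-i2\pi kt/n}\Bigr|^2+\xi_{\ell,k},
\qquad 0\le k\le n-1,\quad 1\le \ell\le L,
\end{equation}
where $\bm\xi$ is an error term. A mask does not amplify light, so we always require $|d_\ell[t]|\le 1$. We measure errors in the data per detector pixel, by $\rms{\bm\xi}=\|\bm\xi\|_2/\sqrt{nL}$. We measure errors in $\x\x^*$ in the trace norm $\|\cdot\|_*$, which dominates the Frobenius norm.

\subsection{Convex relaxation}

Let $\bm f_\theta=(e^{i2\pi\theta t})_{0\le t<n}$ for $\theta\in\T=\R/\mathbb{Z}$, and let $\bm D_\ell$ be the diagonal matrix with entries $d_\ell[t]$. Then \eqref{eq:model} reads $\bm y=\cA(\x\x^*)+\bm\xi$, where
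\[
\cA(\X)=\bigl\{\bm f_{k/n}^*\bm D_\ell^*\X\bm D_\ell\bm f_{k/n}\bigr\}_{\ell,k}.
\]
PhaseLift \cite{CESV,CSV} looks for $\x\x^*$ among all positive semidefinite matrices. We use its least-squares form, which has no tuning parameter:
\begin{equation}\label{eq:PL}
\text{minimize}\quad\rms{\cA(\X)-\bm y}\qquad\text{subject to}\quad \X\succeq\bm 0 .
\end{equation}

Cand\`es, Li and Soltanolkotabi \cite{CLS} proved that, without noise, $O(\log^4 n)$ masks with suitable i.i.d.~entries recover any fixed signal with high probability. Gross, Krahmer and Kueng \cite{GKK} reduced this number to $O(\log^2 n)$, and Huang and Li \cite{HL} reduced it to $O(\log n)$. For noisy data, Soltanolkotabi \cite{Sol} conjectured an error of order $\rms{\bm\xi}$, which is the rate for Gaussian sampling vectors \cite{CL}. After progress in \cite{HWZ}, Cai, Jin, Wu and Xia \cite{CJWX} obtained a Frobenius error of order $\log^2 n\cdot\rms{\bm\xi}$ with $L\asymp\log n$.

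\subsection{This paper}

The authors of \cite{CLS} asked whether the number of patterns can be made independent of $n$. In their simulations six patterns gave exact recovery, and eight gave an error proportional to the noise. The number of patterns and the sensitivity to noise have to be studied together, since saving exposures is of little use if it calls for a far more precise detector. We determine the rate at which one is exchanged for the other.

A \emph{scheme} consists of a probability distribution on $L$-tuples of masks and a decoder $\Delta$, which is any matrix-valued function of the masks and the data. A scheme has \emph{amplification} $\kappa$ if, for each unit vector $\x$, with probability at least $1/2$,
\begin{equation}\label{eq:amp}
\bigl\|\Delta(\cA(\x\x^*)+\bm\xi)-\x\x^*\bigr\|_*\le\kappa\rms{\bm\xi}\qquad\text{for all }\bm\xi .
\end{equation}
As in \cite{CLS,GKK,HL,CJWX}, the signal does not depend on the masks. The noise may depend on both. We write $\kappa(n,L)$ for the infimum of the amplification over all schemes.

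\subsection{Fringe masks}

Our masks come in groups of six. To form a group, draw a phase plate $p[0],\dots,p[n-1]$ with independent entries uniform on the unit circle, and an independent frequency $\alpha$ uniform on $\T$. The six masks are
\begin{equation}\label{eq:masks}
d[t]=p[t]\,\phi[t]\,e^{i\pi\sigma t/n},\qquad
\phi[t]\in\Bigl\{1,\ \frac{1+e^{i2\pi\alpha t}}2,\ \frac{1+ie^{i2\pi\alpha t}}2\Bigr\},\quad\sigma\in\{0,1\}.
\end{equation}
Thus the plate is lit by a plane wave or by the fringes of two plane waves, and $\sigma=1$ tilts the illumination by half a detector pixel. For $L\ge6$, the \emph{fringe ensemble} consists of $K=\lfloor L/6\rfloor$ independent groups. The remaining $L-6K$ masks are arbitrary.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ with the following property. Let $n\ge2$, $L\ge6$ and $\gamma\ge1$, fix a nonzero $\x\in\C^n$, and draw the masks from the fringe ensemble. Then with probability at least $1-n^{-\gamma}$,
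\begin{equation}\label{eq:main}
\|\X-\x\x^*\|_*\le C\,n^{C\gamma/L}\,\rms{\cA(\X-\x\x^*)}\qquad\text{for all }\X\succeq\bm0 .
\end{equation}
On this event, for every $\bm\xi$, every solution $\hat\X$ of \eqref{eq:PL} obeys
\[
\|\hat\X-\x\x^*\|_*\le 2C\,n^{C\gamma/L}\rms{\bm\xi}.
\]
\end{theorem}

Nothing is assumed about the entries of $\x$ or of its Fourier transform. The next result shows that only the constant $C$ can be improved.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $L\ge1$.
\begin{enumerate}
\item[(a)] We have $\kappa(n,L)\ge(n/2)^{1/L}$. This remains true if each mask may be chosen after seeing the earlier patterns.
\item[(b)] Suppose that for some distribution of masks and each unit vector $\x$, inequality \eqref{eq:main} holds with probability at least $1/2$ with $\kappa$ in place of $Cn^{C\gamma/L}$. Then $\kappa\ge\bigl((n/2)^{1/L}-1\bigr)^2$.
\end{enumerate}
\end{theorem}

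Together, the two theorems give
\begin{equation}\label{eq:law}
\tfrac12\,n^{1/L}\le\kappa(n,L)\le 2C\,n^{C/L}\qquad\text{for all }n\ge3,\ L\ge6 .
\end{equation}
The lower bound comes from the task of locating a single bright pixel. So \eqref{eq:law} says that, up to the constant in the exponent, recovering an arbitrary signal by convex programming is no harder than locating one pixel by any method. We note three consequences.

\begin{itemize}
\item \emph{A bounded number of masks.} For any $\delta\in(0,1)$, $O(1/\delta)$ masks give exact recovery with amplification $O(n^\delta)$, and order $1/\delta$ masks are needed for this as $n\to\infty$.
\item \emph{Bounded amplification.} On the order of $\log n$ masks are necessary and sufficient for an error $O(\rms{\bm\xi})$. The fringe ensemble therefore attains the rate conjectured in \cite{Sol} for i.i.d.~masks, with no logarithmic loss and in the trace norm.
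\item \emph{Photon noise.} Suppose $\|\x\|_2=1$ and the data are rescaled Poisson counts with $P$ photons expected in total. Then $\E\rms{\bm\xi}^2\le nL/P$. Hence $O(1/\delta)$ masks and $n^{1+\delta}$ photons give an error tending to zero.
\end{itemize}

The masks in a group share a phase plate, so they fall outside the model of \cite{CLS}. Leaving that model cannot be avoided. A logarithmic lower bound for one discrete distribution appears in \cite{GKK}. For PhaseLift, such a bound holds for every distribution.

\begin{proposition}\label{prop:iid}
Suppose that the masks are independent and that each has i.i.d.~entries, with a distribution that may depend on $\ell$ and $n$. Let $L\le(\log n)/10$ and let $\x$ be a standard basis vector. With probability tending to one as $n\to\infty$, there is a matrix $\X\succeq\bm0$ with $\cA(\X)=\cA(\x\x^*)$, $\tr\X=1$ and $\X\x=\bm0$.
\end{proposition}

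\subsection{Other approaches and related works}

Fringe illuminations go back to Cand\`es, Eldar, Strohmer and Voroninski \cite{CESV}. They showed that three such patterns determine a signal whose DFT does not vanish, and suggested a further mask to prevent it from vanishing. Jaganathan, Eldar and Hassibi \cite{JEH} gave a bounded number of masks for which a semidefinite program recovers signals satisfying a nonvanishing condition, with error bounds that depend on the signal.

Building on the polarization method of \cite{ABFM}, Bandeira, Chen and Mixon \cite{BCM} used $O(\log n)$ random fringe frequencies to determine all signals from noiseless data. Their frequencies generate an expanding Cayley graph, and they show by a packing argument that a constant spectral gap requires order $\log n$ of them. Demanet and Jugnon \cite{DJ} bounded the error of lifted recovery from interferometric data through the gap of a data-weighted graph Laplacian. Our certificate is a Laplacian of this kind. Our use of the matrix Chernoff inequality follows its use for random Cayley graphs in \cite{LR}.

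The proof of Theorem \ref{thm:main} adds two ingredients. First, we follow one fringe frequency for $N$ steps. At a cost polynomial in $N$, a single group then controls every direction apart from a remainder whose mean is $O(N^{-1/2})$. Taking $N=n^{O(1/L)}$ lets $L$ masks do the work that otherwise takes $\log n$. Second, we use positivity at each frequency to bound the part of the error tangent to the rank-one matrices. This replaces the robust injectivity estimate of \cite{CLS} and the row-erasure argument of \cite{CJWX}, and it loses no factor depending on $n$. The certificate is explicit, so no golfing scheme is needed.

\section{Proofs}

By homogeneity we take $\|\x\|_2=1$. In proving Theorem \ref{thm:main} we may also take $L=6K$, since discarding the extra masks increases $\rms{\cA(\cdot)}$ by a factor of at most $\sqrt2$ and reduces $L$ by a factor of at most two.

For a group with plate $p$ and frequency $\alpha$, put
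\[
\bm a_\theta=\bigl(p[t]e^{i2\pi\theta t}\bigr)_{0\le t<n},\qquad u(\theta)=\bm a_\theta^*\x,\qquad
w(\theta)=\bigl(|u(\theta)|^2+|u(\theta+\alpha)|^2\bigr)^{1/2}.
\]
Since $u$ is a nonzero trigonometric polynomial, $w>0$ outside a finite set, which we ignore. Since $|p[t]|=1$,
\begin{equation}\label{eq:parseval}
\int_\T\bm a_\theta\bm a_\theta^*\,d\theta=\bm I .
\end{equation}
We usually suppress the group index $j$. For a quantity $F$ depending on $j$ and $\theta$, we write
\[
\avg{F}=\frac1K\sum_{j=1}^K\int_\T F_j(\theta)\,d\theta .
\]

\subsection{Preliminaries}

The first two lemmas are proved in the Appendix. One says that the data control a $2\times2$ compression of the unknown matrix at every frequency, including frequencies off the detector grid. The other says that a random plate rarely makes a given frequency dark.

\begin{lemma}\label{lem:blocks}
For a Hermitian matrix $\bH$, let
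\[
m(\theta)=\bigl\|[\bm a_\theta,\bm a_{\theta+\alpha}]^*\,\bH\,[\bm a_\theta,\bm a_{\theta+\alpha}]\bigr\|_F .
\]
Then $\avg{m^2}^{1/2}\le7\rms{\cA(\bH)}$.
\end{lemma}

\begin{lemma}\label{lem:small}
There is a numerical constant $C_0$ such that for every unit vector $\z$, every $\theta$ and every $\tau>0$,
\[
\E|\bm a_\theta^*\z|^4\le2\qquad\text{and}\qquad\P\bigl(|\bm a_\theta^*\z|\le\tau\bigr)\le C_0\tau .
\]
\end{lemma}

We also need the upper tail of the matrix Chernoff inequality, in the following special case.

\begin{lemma}[{\cite[Theorem 1.1]{Tropp}}]\label{lem:chernoff}
Let $\bm R_1,\dots,\bm R_K$ be independent Hermitian matrices of size at most $n$ with $\bm0\preceq\bm R_j\preceq\bm I$ and $\E\bm R_j\preceq q\bm I$, where $q\le1/2$. Then
\[
\P\Bigl(\Bigl\|\sum_{j=1}^K\bm R_j\Bigr\|\ge\frac K2\Bigr)\le n\,(2eq)^{K/2}.
\]
\end{lemma}

\subsection{Certificates}

At each frequency we rotate the pair $\bm a_\theta,\bm a_{\theta+\alpha}$ so that one of the two vectors is orthogonal to the signal:
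\[
\bm g(\theta)=\frac{u(\theta)\,\bm a_\theta+u(\theta+\alpha)\,\bm a_{\theta+\alpha}}{w(\theta)},\qquad
\bm b(\theta)=\frac{\overline{u(\theta+\alpha)}\,\bm a_\theta-\overline{u(\theta)}\,\bm a_{\theta+\alpha}}{w(\theta)} .
\]
The two coefficient vectors form an orthonormal basis of $\C^2$, and
\begin{equation}\label{eq:gb}
\bm g^*\x=w,\qquad\bm b^*\x=0 .
\end{equation}
For a threshold $\tau\in(0,1]$, the certificate of one group is
\begin{equation}\label{eq:cert}
\Y=\int_\T\bm 1_{\{w(\theta)\ge\tau\}}\,\bm b(\theta)\bm b(\theta)^*\,d\theta .
\end{equation}
It is positive semidefinite and annihilates $\x$. The following deterministic lemma shows that a spectral gap for the average of these matrices is all we need.

\begin{lemma}\label{lem:cert}
Let $\lambda\in(0,1]$, and suppose that
\begin{equation}\label{eq:gap}
\frac1K\sum_{j=1}^K\z^*\Y_j\z\ge\lambda\|\z\|_2^2\qquad\text{for all }\z\perp\x .
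\end{equation}
Then every $\X\succeq\bm0$ obeys
\[
\|\X-\x\x^*\|_*\le\frac{161}{\tau\lambda}\rms{\cA(\X-\x\x^*)} .
\]
\end{lemma}

\begin{proof}
Put $\bH=\X-\x\x^*$ and $\eta=7\rms{\cA(\bH)}$. Decompose
\[
\bH=s\,\x\x^*+\x\z^*+\z\x^*+\W,
\]
where $s$ is real, $\z\perp\x$, and $\W=(\bm I-\x\x^*)\X(\bm I-\x\x^*)\succeq\bm0$. By \eqref{eq:gb},
\begin{align}
\bm b^*\bH\bm b&=\bm b^*\W\bm b,\label{eq:bb}\\
\bm b^*\bH\bm g&=w\,\bm b^*\z+\bm b^*\W\bm g,\label{eq:bg}\\
\bm g^*\bH\bm g&=sw^2+2w\operatorname{Re}(\bm g^*\z)+\bm g^*\W\bm g.\label{eq:gg}
\end{align}
Each left-hand side has modulus at most the function $m$ of Lemma \ref{lem:blocks}, and $\avg{m}\le\avg{m^2}^{1/2}\le\eta$.

We first bound $\W$ and $s$. Applying \eqref{eq:gap} to the eigenvectors of $\W$ and then using \eqref{eq:bb} gives
\[
\lambda\tr\W\le\avg{\bm b^*\W\bm b}\le\eta .
\]
By \eqref{eq:parseval}, $|s+\tr\W|=|\tr\bH|=|\avg{\bm a_\theta^*\bH\bm a_\theta}|\le\eta$. Hence
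\begin{equation}\label{eq:Ws}
\tr\W\le\eta/\lambda,\qquad|s|\le2\eta/\lambda .
\end{equation}

We now bound $\z$. Since $\W\succeq\bm0$, the Cauchy--Schwarz inequality together with \eqref{eq:bb} and \eqref{eq:gg} gives, at every frequency,
\[
|\bm b^*\W\bm g|^2\le(\bm b^*\W\bm b)(\bm g^*\W\bm g)\le m\bigl(m+|s|w^2+2w|\bm g^*\z|\bigr).
\]
Insert this in \eqref{eq:bg} and divide by $w$. Wherever $w\ge\tau$, we get
\[
|\bm b^*\z|\le\frac{2m}\tau+\sqrt{m|s|}+\sqrt{\frac{2m|\bm g^*\z|}\tau}.
\]
Multiply by $\bm 1_{\{w\ge\tau\}}$ and take the $L^2$ norm with respect to $\avg{\cdot}$. By \eqref{eq:gap}, the left-hand side has norm at least $\sqrt\lambda\|\z\|_2$. By \eqref{eq:parseval}, $\avg{|\bm g^*\z|^2}\le2\|\z\|_2^2$, so that $\avg{m|\bm g^*\z|}\le\sqrt2\,\eta\|\z\|_2$. Therefore
\[
\sqrt\lambda\|\z\|_2\le\frac{2\eta}\tau+\sqrt{\eta|s|}+\sqrt{\frac{3\eta\|\z\|_2}\tau}
\le\frac{2\eta}\tau+\frac{\sqrt2\,\eta}{\sqrt\lambda}+\frac{\sqrt\lambda}2\|\z\|_2+\frac{3\eta}{2\tau\sqrt\lambda},
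\]
where the second step uses \eqref{eq:Ws} and the arithmetic--geometric mean inequality. As $\tau,\lambda\le1$, this gives $\|\z\|_2\le10\eta/(\tau\lambda)$. Finally,
\[
\|\bH\|_*\le|s|+2\|\z\|_2+\tr\W\le\frac{23\,\eta}{\tau\lambda}.\qedhere
\]
\end{proof}

\subsection{A Poincar\'e inequality for one group}

The certificate of a single group may have many small eigenvalues. The next lemma shows that it is nevertheless bounded below up to a remainder that is small on average in every fixed direction orthogonal to $\x$.

\begin{lemma}\label{lem:group}
There is a numerical constant $C_1\ge1$ with the following property. Let $N\ge2$ be an integer and take $\tau=N^{-2}$ in \eqref{eq:cert}. Then there is a matrix $\bm R$, determined by $\x$, $N$, $p$ and $\alpha$, such that $\bm0\preceq\bm R\preceq\bm I$ and
\begin{align}
\bm I-\bm R&\preceq4N^6\,\Y,\label{eq:poincare}\\
\E\,\z^*\bm R\z&\le C_1N^{-1/2}\|\z\|_2^2\qquad\text{for every fixed }\z\perp\x .\label{eq:remainder}
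\end{align}
\end{lemma}

\begin{proof}
For $\theta\in\T$, consider the chain $\theta_k=\theta+k\alpha$, $0\le k\le N-1$. Given $\z\in\C^n$, let $\bm u,\bm v\in\C^N$ have entries
\[
u_k=\bm a_{\theta_k}^*\x,\qquad v_k=\bm a_{\theta_k}^*\z .
\]
Call $\theta$ \emph{good} if
\[
N/2\le\|\bm u\|_2^2\le2N\qquad\text{and}\qquad\min_k|u_k|\ge\tau,
\]
and \emph{bad} otherwise. This does not depend on $\z$. Define $\bm R$ by its quadratic form,
\begin{equation}\label{eq:R}
\z^*\bm R\z=\frac1N\int_{\text{good}}\frac{|\bm u^*\bm v|^2}{\|\bm u\|_2^2}\,d\theta+\frac1N\int_{\text{bad}}\|\bm v\|_2^2\,d\theta .
\end{equation}
By \eqref{eq:parseval}, $N^{-1}\int_\T\|\bm v\|_2^2\,d\theta=\|\z\|_2^2$. Hence
\begin{equation}\label{eq:IR}
\z^*(\bm I-\bm R)\z=\frac1N\int_{\text{good}}\min_{c\in\C}\|\bm v-c\,\bm u\|_2^2\,d\theta,
\end{equation}
and in particular $\bm0\preceq\bm R\preceq\bm I$.

\medskip\noindent\emph{Proof of \eqref{eq:poincare}.} Fix a good $\theta$ and put $r_k=v_k/u_k$. For $0\le k\le N-2$ we have $w(\theta_k)\ge\tau$ and
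\[
\bm b(\theta_k)^*\z=\frac{u_{k+1}v_k-u_kv_{k+1}}{w(\theta_k)} .
\]
It follows that
\[
|r_{k+1}-r_k|^2=\Bigl(\frac1{|u_k|^2}+\frac1{|u_{k+1}|^2}\Bigr)|\bm b(\theta_k)^*\z|^2\le\frac2{\tau^2}|\bm b(\theta_k)^*\z|^2 .
\]
Telescoping, the Cauchy--Schwarz inequality and the bound $\|\bm u\|_2^2\le2N$ now give
\[
\|\bm v-r_0\bm u\|_2^2=\sum_{k=0}^{N-1}|u_k|^2|r_k-r_0|^2
\le\frac{4N^2}{\tau^2}\sum_{k=0}^{N-2}\bm 1_{\{w(\theta_k)\ge\tau\}}|\bm b(\theta_k)^*\z|^2 .
\]
Each summand on the right integrates over $\theta\in\T$ to $\z^*\Y\z$. So \eqref{eq:IR} is at most $4N^2\tau^{-2}\z^*\Y\z=4N^6\z^*\Y\z$.

\medskip\noindent\emph{Proof of \eqref{eq:remainder}.} Let $\z\perp\x$ be a unit vector. Regard $\theta$ as uniform on $\T$ and independent of $(p,\alpha)$. For $k\ne k'$, the map $(\theta,\alpha)\mapsto(\theta_k,\theta_{k'})$ is a continuous surjective homomorphism of $\T^2$, and so preserves the uniform measure. Thus, conditionally on $p$, the pairs $(u_k,v_k)$ are identically distributed and pairwise independent. By \eqref{eq:parseval},
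\[
\E[\bar u_kv_k\mid p]=\x^*\z=0,\qquad\E[|u_k|^2\mid p]=1 .
\]
These conditional means do not depend on $p$. Adding conditional variances and using the moment bound of Lemma \ref{lem:small}, we obtain
\begin{equation}\label{eq:var}
\E|\bm u^*\bm v|^2=N\E|u_0v_0|^2\le2N,\qquad
\E\bigl(\|\bm u\|_2^2-N\bigr)^2=N\bigl(\E|u_0|^4-1\bigr)\le N .
\end{equation}
Since $\|\bm u\|_2^2\ge N/2$ for good $\theta$, the first term of \eqref{eq:R} has mean at most $4/N$.

For the second term, Chebyshev's inequality with \eqref{eq:var} and a union bound with Lemma \ref{lem:small} give
\[
\P(\theta\text{ is bad})\le\frac4N+NC_0\tau=\frac{4+C_0}N .
\]
By the Cauchy--Schwarz inequality, the second term therefore has mean
\[
\frac1N\sum_{k=0}^{N-1}\E\bigl[\bm 1_{\{\theta\text{ is bad}\}}|v_k|^2\bigr]\le\sqrt{\frac{2(4+C_0)}N}.
\]
This proves \eqref{eq:remainder} with $C_1=4+\sqrt{2(4+C_0)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

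Choose the length of the chains to be
\[
N=\bigl\lceil(2eC_1)^2\,n^{4(\gamma+1)/K}\bigr\rceil,
\]
so that $q=C_1N^{-1/2}$ satisfies $2eq\le n^{-2(\gamma+1)/K}$. Let $\bm R_1,\dots,\bm R_K$ be the matrices that Lemma \ref{lem:group} provides for the $K$ groups. They are independent, and by \eqref{eq:remainder} their compressions to $\x^\perp$ satisfy the hypotheses of Lemma \ref{lem:chernoff}. Outside an event of probability at most $n(2eq)^{K/2}\le n^{-\gamma}$, we therefore have
\[
\frac1K\sum_{j=1}^K\z^*(\bm I-\bm R_j)\z\ge\frac12\|\z\|_2^2\qquad\text{for all }\z\perp\x .
\]
By \eqref{eq:poincare}, the gap condition \eqref{eq:gap} then holds with $\tau=N^{-2}$ and $\lambda=1/(8N^6)$. Lemma \ref{lem:cert} yields
\[
\|\X-\x\x^*\|_*\le1288\,N^8\rms{\cA(\X-\x\x^*)}\qquad\text{for all }\X\succeq\bm0 .
\]
Since $L=6K$, the factor $N^8$ is at most a numerical constant times $n^{192(\gamma+1)/L}$. This proves \eqref{eq:main}.

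For the last assertion, $\x\x^*$ is feasible for \eqref{eq:PL}, so $\rms{\cA(\hat\X)-\bm y}\le\rms{\bm\xi}$. Hence $\rms{\cA(\hat\X-\x\x^*)}\le2\rms{\bm\xi}$, and we apply \eqref{eq:main} to $\hat\X$. \qed

\subsection{Lower bounds}

Let $\bm e_0,\dots,\bm e_{n-1}$ be the standard basis. The $\ell$th pattern of $\bm e_t$ is constant across the detector, with value $|d_\ell[t]|^2\in[0,1]$. Put
\[
\bm\mu_t=L^{-1/2}\bigl(|d_1[t]|^2,\dots,|d_L[t]|^2\bigr),
\]
which lies in the unit ball of $\R^L$. For real coefficients $c_t$,
\begin{equation}\label{eq:diag}
\Bigl\|\cA\Bigl(\sum_tc_t\bm e_t\bm e_t^*\Bigr)\Bigr\|_{\mathrm{rms}}=\Bigl\|\sum_tc_t\bm\mu_t\Bigr\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Consider a scheme with amplification $\kappa$, and let $Q=\lfloor\kappa/2\rfloor+1$. Split $[0,1]$ into $Q$ equal intervals. When the signal is $\bm e_t$, let the noise move each intensity to the midpoint of its interval. Then $\rms{\bm\xi}\le1/(2Q)$, so \eqref{eq:amp} forces an error smaller than one.

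Fix the randomness of the scheme. The rounded data take at most $Q^L$ values, and they determine the output, also when the masks are chosen adaptively. Distinct matrices $\bm e_t\bm e_t^*$ are at trace distance two. Hence \eqref{eq:amp} holds for at most $Q^L$ of the $n$ basis vectors. Taking expectations gives $Q^L\ge n/2$.

As $n\ge3$, this forces $Q\ge2$, and so $\kappa\ge2$. Therefore $\kappa\ge\kappa/2+1\ge Q\ge(n/2)^{1/L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
We use Dudley's device of pushing points out along normal directions \cite{Dud}. By averaging, there is a realization of the masks for which the inequality holds at $\bm e_t$ for all $t$ in a set $S$ with $|S|\ge n/2$. Apply it with $\X$ a convex combination of the matrices $\bm e_{t'}\bm e_{t'}^*$, $t'\ne t$. By \eqref{eq:diag}, $\bm\mu_t$ is at distance at least $2/\kappa$ from the convex hull of the other points. So for each $t\in S$ there is a unit vector $\bm\nu_t$ with
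\[
\bm\nu_t^T(\bm\mu_t-\bm\mu_{t'})\ge2/\kappa\qquad\text{for all }t'\ne t .
\]
For distinct $t,t'\in S$ it follows that
\[
\|(\bm\mu_t+\bm\nu_t)-(\bm\mu_{t'}+\bm\nu_{t'})\|_2^2\ge4(\bm\nu_t-\bm\nu_{t'})^T(\bm\mu_t-\bm\mu_{t'})\ge16/\kappa .
\]
The open balls of radius $2/\sqrt\kappa$ around the points $\bm\mu_t+\bm\nu_t$ are thus disjoint, and they lie in a ball of radius $2+2/\sqrt\kappa$. Comparing volumes gives $n/2\le(1+\sqrt\kappa)^L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
By symmetry we take $\x=\bm e_0$. By \eqref{eq:diag}, it suffices to show that $\bm\mu_0$ lies in the convex hull of $\bm\mu_1,\dots,\bm\mu_{n-1}$. This is the case if each of the $2^L$ closed orthants with vertex $\bm\mu_0$ contains one of these points. Indeed, there is then no vector $\bm\nu$ with $\bm\nu^T(\bm\mu_t-\bm\mu_0)<0$ for all $t\ge1$.

Represent $|d_\ell[0]|^2$ as the $U_\ell$-quantile of its distribution, where the $U_\ell$ are independent and uniform on $(0,1)$. Given the $U_\ell$, the points $\bm\mu_t$ with $t\ge1$ are independent, and each falls in any given orthant with probability at least
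\[
\rho=\prod_{\ell=1}^L\min(U_\ell,1-U_\ell).
\]
We have $\E\rho^{-1/2}=(2\sqrt2)^L\le n^{1/8}$, so Markov's inequality gives $\P(\rho<n^{-1/2})\le n^{-1/8}$. Some orthant is therefore empty with probability at most
\[
n^{-1/8}+2^L\exp\bigl(-(n-1)/\sqrt n\bigr),
\]
which tends to zero.
\end{proof}

\section{Discussion}

By \eqref{eq:law}, exposures and detector precision are interchangeable. Suppose intensities are read to within $2^{-B}$, where $B$ exceeds a numerical constant. Then a unit signal can be recovered to a small fixed accuracy from $L\ge6$ patterns once $LB$ is a large enough multiple of $\log n$, and in general not when $LB$ is a small multiple. The familiar count of $\log n$ masks is the case of bounded $B$.

Theorem \ref{thm:main} also holds for images. For an array with $D$ axes and $n$ entries in all, take $\theta$ and $\alpha$ in $\T^D$, and use a half-pixel tilt along each subset of the axes. A group then has $3\cdot2^D$ masks. The proofs are unchanged, and $K$ groups give amplification $O(n^{32(\gamma+1)/K})$.

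Three questions remain open. The first is the constant in the exponent. Ours is large and has not been optimized, and Theorem \ref{thm:lower}(b) suggests that its best value for PhaseLift may exceed its best value for general decoders. The second is whether one set of masks can attain \eqref{eq:law} for all signals at once. Our argument does not show this, because a signal chosen with knowledge of the plates can darken a fraction of order $1/L$ of the frequencies and break the chains of Lemma \ref{lem:group}. The third is the conjecture of \cite{Sol} for the i.i.d.~masks themselves, which we do not address.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:blocks}}

Fix a group and put $h(\theta)=\bm a_\theta^*\bH\bm a_{\theta+\alpha}$. Let $y_1(\theta)$, $y_2(\theta)$ and $y_3(\theta)$ be the values of the quadratic form of $\bH$ at
\[
\bm a_\theta,\qquad\tfrac12(\bm a_\theta+\bm a_{\theta+\alpha}),\qquad\tfrac12(\bm a_\theta+i\bm a_{\theta+\alpha}).
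\]
By \eqref{eq:masks}, the $6n$ entries of $\cA(\bH)$ belonging to this group are the values of $y_1,y_2,y_3$ at the $2n$ multiples of $1/(2n)$. Each $y_r^2$ is a trigonometric polynomial of degree at most $2n-2$, so its average over these points equals its integral. With $\|\cdot\|$ denoting the norm of $L^2(\T)$, the mean square of the $6n$ entries is thus $\frac13\sum_r\|y_r\|^2$.

Expanding the quadratic forms gives
\[
\operatorname{Re}h(\theta)=2y_2(\theta)-\frac{y_1(\theta)+y_1(\theta+\alpha)}2,\qquad
-\operatorname{Im}h(\theta)=2y_3(\theta)-\frac{y_1(\theta)+y_1(\theta+\alpha)}2 .
\]
Hence $\|h\|^2\le4\|y_1\|^2+8\|y_2\|^2+8\|y_3\|^2$, and
\[
\|m\|^2=2\|y_1\|^2+2\|h\|^2\le16\sum_{r=1}^3\|y_r\|^2 .
\]
Averaging over the groups yields $\avg{m^2}\le48\rms{\cA(\bH)}^2$. \qed

\subsection{Proof of Lemma \ref{lem:small}}

The variable $\bm a_\theta^*\z$ is distributed as $S=\sum_t|z[t]|\,p[t]$. Expanding the fourth power gives $\E|S|^4=2-\sum_t|z[t]|^4\le2$. For the second bound, a standard estimate for such sums, we distinguish two cases.

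Suppose first that $|z[t]|^2\ge1/2$ for some $t$. Given the other terms, $S$ is uniform on a circle of radius at least $1/\sqrt2$. The part of this circle inside a disc of radius $\tau$ is a convex curve, so its length is at most $2\pi\tau$. Thus $\P(|S|\le\tau)\le\sqrt2\,\tau$.

Suppose next that $|z[t]|^2\le1/2$ for all $t$. The characteristic function of the planar vector $S$ at a point of modulus $r$ is $\prod_tJ_0(|z[t]|r)$, where $J_0$ is the Bessel function. We have $J_0(r)=1-r^2/4+O(r^4)$ near zero, $|J_0(r)|<1$ for $r>0$, and $J_0(r)=O(r^{-1/2})$ at infinity. So there is a numerical constant $c>0$ with $|J_0(r)|\le(1+cr^2)^{-1/4}$ for all $r$. By concavity of the logarithm,
\[
\log(1+c|z[t]|^2r^2)\ge2|z[t]|^2\log(1+cr^2/2),
\]
and summing over $t$ gives
\[
\prod_t|J_0(|z[t]|r)|\le(1+cr^2/2)^{-1/2}\le\frac{\sqrt{2/c}}r .
\]
Let $\zeta$ be a standard Gaussian vector in the plane. Then
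\[
\P(|S|\le\tau)\le\sqrt e\,\E e^{-|S|^2/(2\tau^2)}=\sqrt e\,\E\prod_tJ_0\bigl(|z[t]|\,|\zeta|/\tau\bigr)\le\sqrt{2e/c}\;\tau\,\E|\zeta|^{-1},
\]
and $\E|\zeta|^{-1}=\sqrt{\pi/2}$. \qed

\end{document}
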